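# A Short Proof of the Global Complexity of QuickeNing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The QuickeNing algorithm of Lin, Mairal and Harchaoui runs a safeguarded Quasi-Newton method on the Moreau envelope of a convex function, with gradients estimated by a linearly convergent inner solver. We give a short proof of its global complexity bounds for strongly convex and convex objectives, smooth or composite. The proof uses no regularity of the envelope and no estimate of the gradient error. It rests on two elementary inequalities that hold at every point of a sub-problem. The algorithm is unchanged, and the proof gives a slightly better linear rate under a looser inner tolerance.

## 1 Introduction

Many estimation problems in machine learning take the form

$$\min_{x\in\mathbb R^d}\ \big\{f(x)\triangleq f_0(x)+\psi(x)\big\},$$

where $f_0$ is convex and smooth, often an average of $n$ losses, and $\psi$ is a convex penalty. QuickeNing [Lin et al., 2017] brings curvature information to a first-order method $\mathcal M$ designed for such problems. It takes L-BFGS steps on the Moreau envelope

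$$F(x)\triangleq\min_{w\in\mathbb R^d}\Big\{h(w)\triangleq f(w)+\frac\kappa2\|w-x\|^2\Big\},\qquad\kappa>0,\tag{1}$$

and calls $\mathcal M$ to solve the sub-problems (1) approximately.

Its main guarantee counts all inner iterations. If $\mathcal M$ converges linearly on the sub-problems with parameter $\tau_{\mathcal M}$, then an $\varepsilon$-minimizer of $f$ is found after

$$\tilde O\Big(\frac{\mu+\kappa}{\tau_{\mathcal M}\,\mu}\log\frac1\varepsilon\Big)\qquad\text{or}\qquad\tilde O\Big(\frac{\kappa R^2}{\tau_{\mathcal M}\,\varepsilon}\Big)\tag{2}$$

iterations of $\mathcal M$. The first bound is for $\mu$-strongly convex objectives. The second is for convex objectives whose initial level set has radius $R$. The notation $\tilde O$ hides logarithmic factors that do not depend on $\varepsilon$.

We prove (2) by following a single quantity. For an approximate solution $z$ of (1), add its error $h(z)-\min h$ to its displacement $\frac\kappa2\|z-x\|^2$. This sum controls the suboptimality of $z$ for $f$, which gives both outer rates. It also controls the error at the starting point of $\mathcal M$, which gives the inner complexity. Neither fact requires $z$ to be accurate.

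Section 2 discusses earlier work and Section 3 recalls the algorithm. Section 4 contains the whole proof of (2). Section 5 applies the same two inequalities to variants of the algorithm.

## 2 Related work and preliminaries

### 2.1 The existing analysis

The closest work is the analysis of Lin et al. [2017] and its journal version [Lin et al., 2019], where the algorithm gains a line search and is renamed QNing. We know of no later simplification. That analysis treats the algorithm as an inexact gradient method on $F$, and has five ingredients:

1. the differentiability, gradient formula and (strong) convexity of $F$, taken from Lemaréchal and Sagastizábal [1997];
2. bounds on the errors in the proximal point and in the gradient estimate $g$;
3. an approximate descent inequality in terms of $\|\nabla F\|$;
4. restart bounds relative to the exact solution of the sub-problem;
5. comparisons between $\|\nabla F\|$ and $\|g\|$, which connect items 3 and 4 to the stopping rule.

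Our proof dispenses with items 1, 2 and 5. Items 3 and 4 are replaced by Lemmas 1 and 2, which are stated directly at the computed point. The symbol $F(x)$ serves only as a name for the optimal value in (1).

### 2.2 Ideas taken from earlier work

The algorithm, its restarts and stopping rules, and the observation $F(x_{k+1})\le f(z_k)$ are due to Lin et al. [2017]. Relative stopping rules for proximal steps go back to Rockafellar [1976].

Testing a proximal sub-problem on a segment that ends at a minimizer is classical. It is used for composite gradient methods [Nesterov, 2013], bundle methods [Ruszczyński, 2006, Díaz and Grimmer, 2023], and inexact proximal Newton-type methods [Lee and Wright, 2019]. There the segment starts at the center $x$. In QuickeNing the value of $f$ at the center is uncontrolled and may be infinite, so we start the segment at the approximate solution.

The model bounds and the second-difference inequality in the proof of Lemma 2 are standard consequences of smoothness. For randomized solvers we use Markov's inequality as in Lin et al. [2018] and d'Aspremont et al. [2021, Section 5.5.4]. Accuracy conditions in expectation, as in Section 5.2, appear for Catalyst-type schemes in Kulunchakov and Mairal [2019] and Carmon et al. [2022].

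The exact proximal point algorithm also has short proofs by potential functions; see Berg Thomsen et al. [2026] for a recent one. These track the distance to a minimizer from step to step. They do not directly cover a Quasi-Newton step that is accepted on its function value alone.

### 2.3 Assumptions

The function $f_0$ is convex with $L$-Lipschitz gradient, and $\psi$ is proper, closed and convex. The sum $f$ is $\mu$-strongly convex for some $\mu\ge0$, and attains its minimum $f^\star$ at a point $x^\star$. We use these assumptions through the inequalities

$$f\big((1-\theta)u+\theta v\big)\le(1-\theta)f(u)+\theta f(v)-\tfrac\mu2\theta(1-\theta)\|u-v\|^2\quad(0\le\theta\le1),\tag{3}$$

$$0\le f_0(v)-f_0(u)-\langle\nabla f_0(u),v-u\rangle\le\tfrac L2\|v-u\|^2.\tag{4}$$

Given the starting point $x_0$, let

$$Q\triangleq\frac{L+\kappa}\kappa,\qquad\Delta\triangleq F(x_0)-f^\star.$$

Taking $w=x_0$ or $w=x^\star$ in (1) shows that $\Delta\le f(x_0)-f^\star$ and $\Delta\le\frac\kappa2\|x_0-x^\star\|^2$.

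When $\mu=0$, we assume that $\|w-x^\star\|\le R$ for $w=x_0$ and for every $w$ with $f(w)\le F(x_0)$. Since $F\le f$, one may take for $R$ the radius around $x^\star$ of the initial level set of either $f$ or $F$.

## 3 The QuickeNing algorithm

A *call* at $x$ runs $\mathcal M$ on (1), obtains a point $z$, and returns the triple $\big(\kappa(x-z),\,h(z),\,z\big)$.

> **Algorithm (QuickeNing).** Obtain $(g_0,F_0,z_0)$ from a call at $x_0$, and set $B_0=\kappa I$. For $k=0,1,\dots$:
>
> 1. Obtain $(g_{\rm test},F_{\rm test},z_{\rm test})$ from a call at $x_{\rm test}=x_k-B_k^{-1}g_k$.
> 2. If $F_{\rm test}\le F_k-\frac1{2\kappa}\|g_k\|^2$, set $x_{k+1}=x_{\rm test}$ and keep this triple as $(g_{k+1},F_{k+1},z_{k+1})$.
> 3. Otherwise, set $x_{k+1}=z_k$ and obtain $(g_{k+1},F_{k+1},z_{k+1})$ from a call at $x_{k+1}$.
> 4. Form $B_{k+1}$ by the L-BFGS rule from $x_{k+1}-x_k$ and $g_{k+1}-g_k$.

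The threshold in step 2 is exactly $f(z_k)$. Section 4 uses no property of $B_k$.

**Requirements on $\mathcal M$.** Write $h^\star=\min h$. For some constants $C_{\mathcal M}\ge1$ and $0<\tau_{\mathcal M}<1$, the iterates of $\mathcal M$ satisfy

$$h(w_t)-h^\star\le C_{\mathcal M}(1-\tau_{\mathcal M})^t\big(h(w_0)-h^\star\big).\tag{5}$$

We call $\mathcal M$ *randomized* if (5) holds only in expectation, conditionally on everything that precedes the call. Otherwise we call it *deterministic*. For $a>2$, let

$$T(a)\triangleq\Big\lceil\frac1{\tau_{\mathcal M}}\log\big(a\,C_{\mathcal M}Q\big)\Big\rceil,\qquad\text{so that}\quad C_{\mathcal M}(1-\tau_{\mathcal M})^t\le\frac1{aQ}\quad\text{for }t\ge T(a).$$

**Restarts.** In the smooth case ($\psi=0$), $\mathcal M$ starts at $w_0=x$. In the composite case, it starts at the minimizer $w_0$ of the model

$$m(w)\triangleq f_0(x)+\langle\nabla f_0(x),w-x\rangle+\frac{L+\kappa}2\|w-x\|^2+\psi(w).$$

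**Stopping strategies.** We keep the labels of Lin et al. [2017].

- **(a)** Stop when a prescribed accuracy $\varepsilon_k$ is reached.
- **(b)** Stop at the first $t\ge0$ with $h(w_t)-h^\star\le\frac\kappa{36}\|w_t-x\|^2$.
- **(c)** Stop after a fixed number $T_{\mathcal M}$ of iterations. The original budget is $T(19)$. We allow any $T_{\mathcal M}\ge T(8)$.

Strategies (b) and (c), which the journal version retains, are analyzed in Section 4. Strategy (a) is treated in Section 5.1.

## 4 Convergence and complexity analysis

In all proofs we subtract a constant from $f$ so that $f^\star=0$.

### 4.1 Two properties of the sub-problems

Fix a center $x$. Define the *error* and the *displacement* of a point $z\in\operatorname{dom}f$ by

$$\delta(z)\triangleq h(z)-h^\star,\qquad D(z)\triangleq\frac\kappa2\|z-x\|^2.$$

By definition,

$$F(x)=h^\star=f(z)+D(z)-\delta(z).\tag{6}$$

**Lemma 1 (Bound on the objective).** *Let $c(\theta)\triangleq\kappa\theta^2-\frac\mu2\theta(1-\theta)$. For every $z\in\operatorname{dom}f$ and $\theta\in[0,1]$,*

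$$\theta\big(f(z)-f^\star\big)\le D(z)+\delta(z)+c(\theta)\|z-x^\star\|^2.$$

*Proof.* By (3) and the inequality $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$,

$$h^\star\le h\big(z+\theta(x^\star-z)\big)\le(1-\theta)f(z)+2D(z)+c(\theta)\|z-x^\star\|^2.$$

Substitute (6) for $h^\star$. ∎

**Lemma 2 (Bound on the restart).** *For every $z\in\operatorname{dom}f$,*

$$\delta(w_0)\le2Q\big(D(z)+\delta(z)\big).$$

*Proof.* In the smooth case, $h$ satisfies the upper bound in (4) with constant $L+\kappa$. Apply it from $z$ to the two symmetric points $w_0=x$ and $2z-x$, and add. The gradient terms cancel, so

$$h(w_0)+h^\star\le h(x)+h(2z-x)\le2h(z)+2Q\,D(z).$$

Thus $\delta(w_0)\le2\delta(z)+2Q\,D(z)$.

In the composite case, (4) gives $h\le m\le h+\frac L\kappa D$. Hence

$$h(w_0)\le m(w_0)\le m(z)\le h(z)+Q\,D(z).$$

Thus $\delta(w_0)\le\delta(z)+Q\,D(z)$. Both bounds imply the claim, since $Q\ge1$. ∎

### 4.2 Outer-loop convergence analysis

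Let $\delta_k$ and $D_k$ be the error and displacement of $z_k$ for the center $x_k$. Put $r_k\triangleq f(z_k)-f^\star$ and $r_{-1}\triangleq\Delta$.

We always have $F(x_{k+1})\le f(z_k)$. If the trial step is accepted, this holds because $F(x_{k+1})\le F_{\rm test}\le f(z_k)$. If it is rejected, it holds because $x_{k+1}=z_k$ and $F\le f$. Therefore (6) gives

$$D_k-\delta_k\le r_{k-1}-r_k\qquad(k\ge0).\tag{7}$$

**Proposition 1 (Outer-loop rates).** *Suppose that $\delta_k\le D_k/3$ for all $k$. Then*

$$r_k\le\Big(1-\frac\mu{3\mu+4\kappa}\Big)^{k+1}\Delta\quad\text{if }\mu>0,\qquad\qquad r_k\le\frac{10\,\kappa R^2}{k+6}\quad\text{if }\mu=0.$$

*Proof.* The hypothesis says that $D_k+\delta_k\le2(D_k-\delta_k)$. Lemma 1 and (7) then give, for every $\theta\in[0,1]$,

$$(2+\theta)\,r_k\le2\,r_{k-1}+c(\theta)\|z_k-x^\star\|^2.\tag{8}$$

If $\mu>0$, take $\theta=\theta_\mu\triangleq\mu/(\mu+2\kappa)$. Then $c(\theta_\mu)=0$ and $2/(2+\theta_\mu)=1-\mu/(3\mu+4\kappa)$, which proves the first bound.

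If $\mu=0$, the choice $\theta=0$ shows that $r_k\le r_{k-1}\le\dots\le\Delta$, so $\|z_k-x^\star\|\le R$. Now take $\theta=4/(k+4)$ and multiply (8) by $(k+4)(k+5)/2$. Since $8(k+5)/(k+4)\le10$,

$$(k+5)(k+6)\,r_k\le(k+4)(k+5)\,r_{k-1}+10\kappa R^2.$$

Summing, and using $20\,r_{-1}\le10\kappa R^2$, we get $(k+5)(k+6)\,r_k\le10(k+2)\kappa R^2$. ∎

### 4.3 Inner-loop complexity analysis

**Proposition 2 (Cost of a call).** *If $\mathcal M$ is deterministic and $a>2$, then*

$$\delta(w_t)\le\frac2{a-2}\,D(w_t)\qquad\text{for all }t\ge T(a).\tag{9}$$

*In particular, strategy (c) ensures $\delta\le D/3$, and strategy (b) stops within $T(38)$ iterations. If $\mathcal M$ is randomized, strategy (b) stops within $T(38)+1/\tau_{\mathcal M}$ iterations in expectation.*

*Proof.* By (5) and Lemma 2 with $z=w_t$,

$$\delta(w_t)\le\frac{\delta(w_0)}{aQ}\le\frac2a\big(D(w_t)+\delta(w_t)\big),$$

which is (9). Take $a=8$ for (c). Take $a=38$ for (b), whose test reads $\delta\le D/18$.

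In the randomized case, let $N$ be the stopping time of (b). If $\delta(w_0)=0$, then $N=0$. Otherwise, $N>t$ implies $D(w_t)<18\,\delta(w_t)$, and hence $\delta(w_0)\le38Q\,\delta(w_t)$ by Lemma 2. Markov's inequality gives $\mathbb P(N>t)\le38QC_{\mathcal M}(1-\tau_{\mathcal M})^t$. Therefore

$$\mathbb E[N]=\sum_{t\ge0}\mathbb P(N>t)\le T(38)+\sum_{j\ge0}(1-\tau_{\mathcal M})^j=T(38)+\frac1{\tau_{\mathcal M}}.\qquad∎$$

### 4.4 Global complexity

We can now state the main result, which is (2) with explicit constants.

**Proposition 3 (Global complexity of QuickeNing).** *Let $0<\varepsilon\le\Delta$, and set*

$$K=\Big\lfloor\frac{3\mu+4\kappa}\mu\log\frac\Delta\varepsilon\Big\rfloor\quad\text{if }\mu>0,\qquad\qquad K=\Big\lfloor\frac{10\,\kappa R^2}\varepsilon\Big\rfloor\quad\text{if }\mu=0.$$

*For deterministic $\mathcal M$ with strategy (b) or (c), we have $f(z_k)-f^\star\le\varepsilon$ for all $k\ge K$. Computing $z_K$ takes at most $(2K+1)\,T(38)$ iterations of $\mathcal M$ under (b), and at most $(2K+1)\,T_{\mathcal M}$ under (c).*

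*For randomized $\mathcal M$ with strategy (b), the same accuracy holds almost surely. The expected number of iterations is at most $(2K+1)\big(T(38)+1/\tau_{\mathcal M}\big)$.*

*Proof.* By Proposition 2, every call terminates and satisfies $\delta\le D/3$ (almost surely, in the randomized case). Proposition 1 then gives the accuracy. Computing $z_K$ takes at most $2K+1$ calls, and Proposition 2 bounds the cost of each one, conditionally on the past in the randomized case. ∎

As in the original statement, the count concerns iterations of $\mathcal M$. It leaves out the restart step, the stopping test and the L-BFGS update.

**Examples.** For proximal gradient descent, $\tau_{\mathcal M}=(\mu+\kappa)/(L+\kappa)$, and the bound for $\mu>0$ is $\tilde O\big(\frac{L+\kappa}\mu\log\frac1\varepsilon\big)$. For SVRG, $\tau_{\mathcal M}$ is of order $\min\big(\frac1n,\frac{\mu+\kappa}{L+\kappa}\big)$, and the expected cost is $\tilde O\big(\max\big(\frac{\mu+\kappa}\mu n,\frac{L+\kappa}\mu\big)\log\frac1\varepsilon\big)$. These are the two instances given by Lin et al. [2017].

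**Remark (Constants).** The original contraction factor is $1-\rho$, with $\rho\triangleq\mu/(4\mu+4\kappa)$. The factor in Proposition 1 is slightly smaller. Its hypothesis also allows the tolerance $\kappa/36$ of strategy (b) to be relaxed to $\kappa/6$.

## 5 Variants of the algorithm

The proof of (2) is complete. This section shows that Lemmas 1 and 2 also cover the other ways of running the method.

### 5.1 A prescribed sequence of accuracies

Let $\mu>0$, and let $C>0$ satisfy $C\ge f(x_0)-f^\star$. Under strategy (a), a call that may produce $z_k$ stops once $\delta\le\varepsilon_k\triangleq\frac C2(1-\rho)^{k+1}$.

**Proposition 4 (Strategy (a)).** *We have $r_k\le\frac C\rho(1-\rho)^{k+2}$. If $\mathcal M$ is deterministic, every call whose output is kept lasts at most $T(4/\rho)$ iterations.*

*Proof.* Lemma 1 and (7) give $\theta_\mu r_k\le r_{k-1}-r_k+2\varepsilon_k$, that is,

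$$r_k\le(1-2\rho)(r_{k-1}+2\varepsilon_k).$$

We have $r_{-1}\le C\le2\varepsilon_0/\rho$ and $(1-2\rho)(1+\rho)\le1-\rho$. By induction, $r_{k-1}\le2\varepsilon_k/\rho$ for all $k\ge0$, which is the first claim.

At the minimizer of $h$ we have $\delta=0$ and $D\le h^\star$, so Lemma 2 gives $\delta(w_0)\le2QF(x)$. The call that produces $z_k$ has $F(x_k)\le r_{k-1}$. Hence $\delta(w_0)\le4Q\varepsilon_k/\rho$, and (5) gives the second claim. ∎

A trial call that has not stopped after $T(4/\rho)$ iterations is therefore certain to be rejected. Interrupting it changes no iterate, and the first bound in (2) follows.

Without this interruption, the cost of a rejected call depends on how far away the trial point lies. Suppose that $\|B_k^{-1}\|\le\beta/\kappa$ for all $k$. Taking $w=z_k$ in (1) gives

$$F(x_{\rm test})-f^\star\le r_k+(1+\beta)^2D_k\le(1+\beta)^2(r_{k-1}+\varepsilon_k)\le3(1+\beta)^2\varepsilon_{k+1}/\rho.$$

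The same argument then bounds every call by $T\big(6(1+\beta)^2/\rho\big)$ iterations.

### 5.2 A fixed budget with a randomized solver

With a fixed budget, a randomized solver may return a point that violates $\delta\le D/3$. The acceptance test also biases the law of the points that are kept. This bias turns out to be favorable.

**Proposition 5 (Strategy (c) in expectation).** *If $\mu>0$, $\mathcal M$ is randomized and $T_{\mathcal M}\ge T(8)$, then*

$$\mathbb E[r_k]\le\Big(1-\frac\mu{3\mu+4\kappa}\Big)^{k+1}\Delta.$$

*Proof.* Consider a call that may produce $z_k$, and condition on everything before it. Let $A$ be the event that its output is kept, and suppose that $\mathbb P(A)>0$. For a trial call, $A=\{\delta\le r_{k-1}-h^\star\}$. For any other call, $A$ is certain. Conditioning a random variable to lie below a threshold cannot increase its mean, so

$$\mathbb E[\delta\mid A]\le\mathbb E[\delta]\le\frac{\delta(w_0)}{8Q}\le\frac14\,\mathbb E[D+\delta\mid A].$$

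The last step holds because Lemma 2 applies to every outcome. The expectations are finite, since $D\le h^\star+\delta$. Thus $\mathbb E[\delta\mid A]\le\mathbb E[D\mid A]/3$.

Both (7) and Lemma 1 with $\theta=\theta_\mu$ are linear in $(r_k,D_k,\delta_k)$. As in (8), they give $(2+\theta_\mu)\,\mathbb E[r_k\mid A]\le2r_{k-1}$. Exactly one call is kept for each $k$. Multiplying by $\mathbb P(A)$, averaging over the past and summing over the at most two calls gives $(2+\theta_\mu)\,\mathbb E[r_k]\le2\,\mathbb E[r_{k-1}]$. ∎

### 5.3 The line search of QNing

QNing [Lin et al., 2019] tries points on the segment from $x_k-B_k^{-1}g_k$ to $z_k$, ending with $z_k$. It accepts the first one that passes the weaker test $F_{\rm test}\le F_k-\frac1{4\kappa}\|g_k\|^2=F_k-D_k/2$.

**Proposition 6 (Rates for QNing).** *Suppose that every call satisfies $\delta\le D/4$. Then the trial point $z_k$ always passes the test, and*

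$$r_k\le\frac43\Big(1-\frac\mu{9(\mu+\kappa)}\Big)^k\Delta\quad\text{if }\mu>0,\qquad\qquad r_k\le\frac{20\,\kappa R^2}{k+10}\quad\text{if }\mu=0.$$

*Proof.* For a call at $x$ with output $z$, the $\kappa$-strong convexity of $h$ gives

$$h(z)-\tfrac14D\le h^\star\le h\big(\tfrac{x+z}2\big)\le\tfrac12h(x)+\tfrac12h(z)-\tfrac14D.$$

Hence $h(z)\le h(x)=f(x)$. At $x=z_k$ this reads $F_{\rm test}\le F_k-D_k$, so the test is passed.

Since $F_k=r_k+D_k$ and $D_k\le2(F_k-F_{k+1})$, Lemma 1 gives

$$\theta F_{k+1}\le\theta F_k\le\tfrac94D_k+c(\theta)\|z_k-x^\star\|^2\le\tfrac92(F_k-F_{k+1})+c(\theta)\|z_k-x^\star\|^2.$$

Moreover $F_0=\Delta+\delta_0\le\Delta+F_0/4$, so $F_0\le4\Delta/3$. If $\mu>0$, take $\theta=\theta_\mu$ to get $F_{k+1}\le(1-2\theta_\mu/9)F_k$. The first bound follows because $r_k\le F_k$.

If $\mu=0$, note that the test makes $F_k-D_k/2$ nonincreasing. Hence $f(z_k)\le F_0-D_0/2\le F(x_0)$, and $\|z_k-x^\star\|\le R$. The choice $\theta=9/(k+9)$ yields

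$$(k+10)(k+11)F_{k+1}\le(k+9)(k+10)F_k+20\kappa R^2.$$

Summing, and using $90F_0\le60\kappa R^2$, we get $(k+9)(k+10)F_k\le20(k+3)\kappa R^2$. ∎

The hypothesis holds under strategy (b). By (9), it also holds for a deterministic solver with budget at least $T(10)$. With a bounded number of trials per iteration, (2) therefore holds for QNing as well.

## 6 Conclusions and perspectives

The smoothness of the Moreau envelope motivates the Quasi-Newton steps of QuickeNing, but the worst-case guarantee does not need it. The guarantee follows from comparing the error of a sub-problem with its displacement.

Because the proof allows arbitrary trial points, it cannot explain the speed-up that L-BFGS brings in practice. The original analysis leaves the same gap. It would also be interesting to extend Proposition 5 to $\mu=0$, where a randomized solver with a fixed budget may leave the initial level set.
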